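# Worst-Case Membership Inference Bounds for Adaptive Composition of Reweighted Gaussian Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal membership inference (MI) bound for DP-SGD says little when the added noise is small compared with the clipping norm. The other records can still mask a target in this regime, but that protection depends on the data. We give two mechanisms that turn it into a worst-case guarantee. Both answer adaptively chosen sum queries using Gaussian weights on the records, allow arbitrarily small additive noise, and run in polynomial time in exact real arithmetic.

The first mechanism draws new weights at every step. Its covariance is at most that of the sampled Gaussian mechanism, and its privacy bound depends only polylogarithmically on the ratio of the clipping norm to the added noise. Suppose that the sampling rate is at most $1/2$, that a regularized log-determinant of the gradients is known within a factor of two, and that the expected batch size exceeds it by a factor $\mathrm{polylog}/\gamma$. Then the mechanism discards at most a $\gamma$ fraction of the total weight. Its *worst-case* KL privacy cost per step is within a logarithmic factor, divided by $\gamma$, of what the unmodified step leaks about an *average* record.

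The second mechanism needs no clipping and is $(\epsilon,\delta)$-differentially private for $T$ adaptive scalar queries on at most $N$ records. It reproduces a run on a dataset that is reweighted once, with unit variance, until some record's leverage over the whole query history exceeds order $\epsilon^2/\log(NT/\delta)$. After that it may halt. This threshold is optimal up to the logarithm.

## 1 Introduction

A membership inference attack tries to decide whether a given record was used to train a model. The usual provable defense is DP-SGD [Abadi et al., 2016], which clips each gradient and adds isotropic Gaussian noise proportional to the clipping norm.

Mahloujifar et al. [2022] determined the largest advantage of any attack on an adaptive composition of such steps. They also compared their security game with the weaker game of Yeom et al. [2018], in which the data are i.i.d. and hidden from the attacker. In their experiments the gap between the games closes as the dimension grows, so the weaker game appears to offer no better bound in general.

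Their experiments also show a gap in lower dimension. When many records have gradients in the same directions, the randomness of those records masks the target. This *data noise* is already present in non-private training. It does not give differential privacy, because an outlier is not masked and because the shape of the noise itself depends on the private data. This leads to the following question:

> *Can data noise be made to protect every record of every dataset, efficiently, at about the level at which it already protects an average record?*

**Our contributions.** We give a positive answer by changing how the records are weighted.

- **Weights drawn at every step (Theorem 5 and Corollary 7).** We construct a gradient estimator that satisfies Rényi differential privacy on all datasets and never aborts. Its noise is at most the minibatch noise plus an arbitrarily small isotropic term. Let $\bar\Gamma$ bound the regularized log-determinant of the gradients; this log-determinant is their effective dimension up to a logarithm. If the sampling rate is at most $1/2$ and the batch size is at least $\bar\Gamma\cdot\mathrm{polylog}/\gamma$, the worst-case advantage after $E$ epochs on $n$ records is at most $\sqrt{17E\bar\Gamma/(\gamma n)}$. The price is a bias from discarding at most a $\gamma$ fraction of the weight. When $\bar\Gamma$ is accurate, the KL cost per step is within $O(\log/\gamma)$ of the average leakage of the unmodified step.

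- **Weights drawn once (Theorem 9).** We construct a private interactive mechanism that follows a run on one randomly reweighted dataset as long as all leverage scores stay small. The number of queries enters only through a logarithm, and their norms do not enter the privacy bound.

- **An application (Corollary 12).** One step of the first mechanism privately estimates a mean in Mahalanobis norm from a number of samples nearly linear in the dimension. It needs only second moments and a range bound, on which the dependence is polylogarithmic.

The main new tool is a rule for down-weighting outliers that remains stable however many outliers there are. Adding one record can make a second look typical, which can do the same for a third. We use submodularity of the log-determinant to bound the total effect of every such cascade.

## 2 Background

### 2.1 Divergences

We write $\mathbf{TV}$, $\mathrm{KL}$, $\chi^2$ and $D_\alpha$ for the total variation distance and the Kullback–Leibler, chi-squared and Rényi divergences. For $\alpha>1$,

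$$\int(\sqrt{dP}-\sqrt{dQ})^2\le \mathrm{KL}\le D_\alpha,\qquad \mathrm{KL}\le\chi^2=e^{D_2}-1,\qquad \mathbf{TV}\le\sqrt{\mathrm{KL}/2}.$$

Logarithms are natural, and $\|v\|_M^2=v^\top Mv$.

### 2.2 Differential privacy

Two datasets are *neighbors* if one is the other with a record added. A mechanism is $(\epsilon,\delta)$-DP if its output laws on neighbors, in either order, satisfy $P(A)\le e^\epsilon Q(A)+\delta$ for all events $A$.

**Rényi accounting** [Mironov, 2017]. Bounds on $D_\alpha$ add under adaptive composition. A bound $D_\alpha\le r$ for all neighbors implies $(r+\log(1/\delta)/(\alpha-1),\delta)$-DP.

**AboveThreshold** [Dwork and Roth, 2014]. Let $f_1,\dots,f_T$ have sensitivity 1, and fix a threshold $\theta$. Draw independent $\nu_0\sim\mathrm{Lap}(4/\epsilon)$ and $\nu_t\sim\mathrm{Lap}(8/\epsilon)$. Reporting the first $t$ with $f_t+\nu_t\ge\theta+\nu_0$, or that there is none, is $(\epsilon/2,0)$-DP.

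**The sampled Gaussian mechanism.** A query is a map $g$ from records to $\mathbb R^d$, such as the gradient at the current model. Write $a_i=g(z_i)$. After division by the sampling rate $q$, a step of DP-SGD releases

$$Y=\sum_{i\in S}w_ia_i+\sigma Z,\qquad Z\sim\mathcal N(0,I),\tag{1}$$

where the $w_i$ are independent copies of $\mathrm{Bernoulli}(q)/q$. These weights have mean 1 and variance $\tau=(1-q)/q$.

### 2.3 Membership inference and data-dependent noise

Leemann et al. [2023] and Azize and Basu [2025] use asymptotic normality to quantify how i.i.d. data mask a target. Dorseuil et al. [2026] relate the vulnerability of a record to its leverage. These works describe the risk for particular data. Generic conversions of other stability or privacy notions into differential privacy are also known [Bun et al., 2023; Blanc et al., 2025], but some of them lose polynomial factors or are computationally inefficient.

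Gaussian multipliers were used as a source of privacy by Blocki et al. [2012], under a lower bound on the spectrum. The closest works to ours are the covariance-adaptive mean estimators of Brown, Hopkins and Smith [2023] and Kuditipudi, Duchi and Haque [2023]. They add noise shaped by a stabilized empirical covariance. They make a single release, and they abort unless almost all records have small leverage.

Theorem 5 needs no such condition. Theorem 9 adapts the good sets, averaged weights and score of Brown, Hopkins and Smith; its new part is the analysis of adaptive queries that share one noise draw.

Our first filter uses the lexicographically optimal base of Fujishige [1980]. Volume arguments for outlier removal appear in Dunagan and Vempala [2004]. Raskhodnikova and Smith [2016] use a related minimum-norm idea to stabilize graph degrees.

## 3 Membership inference and leverage

### 3.1 Security games

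Our upper bounds hold in the strongest game of Mahloujifar et al.

1. The adversary picks a dataset $S$ and a record $z$.
2. The challenger uses a fair bit to choose between $S$ and $S'=S\cup\{z\}$.
3. The adversary asks queries adaptively and sees every answer.
4. The adversary guesses the bit.

The advantage is $2\Pr[\text{correct}]-1$. Its supremum, $\mathbf{Adv}$, is the largest total variation distance between the two transcripts. By conditioning on its coins, we may assume that the adversary is deterministic.

In the *i.i.d. game* of Yeom et al., the $n$ records are drawn from a distribution $\mathcal D$. The adversary sees the output together with either a random training record or a fresh one.

**Remark 1.** The advantage for replacing a record, and hence the advantage in the i.i.d. game, is at most $2\,\mathbf{Adv}$.

### 3.2 What the unmodified mechanism leaks

**Notation.** For $c\in[0,1]^S$, put

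$$b(c)=\sum_ic_ia_i,\qquad \Sigma(c)=\sigma^2I+\tau\sum_ic_ia_ia_i^\top .$$

For $K\subseteq S$ write $\Sigma_K=\Sigma(\mathbf 1_K)$, so that (1) has covariance $\Sigma_S$. The *leverage* of $i$ in $K$ is $h_i(K)=\tau\|a_i\|^2_{\Sigma_K^{-1}}<1$. Define

$$d_{\rm eff}=\sum_{i\in S}h_i(S),\qquad \Gamma=\log\det(\Sigma_S/\sigma^2).$$

The *effective dimension* $d_{\rm eff}$ is at most the rank of the $a_i$. For $x\ge0$ we have $\frac{x}{1+x}\le\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$. Applying this to each eigenvalue, with $|S|=n$ and $\|a_i\|\le R$, gives

$$d_{\rm eff}\le\Gamma\le d_{\rm eff}\bigl(1+\log(1+\tau nR^2/\sigma^2)\bigr).\tag{2}$$

For i.i.d. data, put $\bar\Sigma=\mathbb E\Sigma_S$ and $d_{\rm eff}(\mathcal D)=\operatorname{tr}(I-\sigma^2\bar\Sigma^{-1})$.

The next proposition is our benchmark. It uses the standard covariance-corrected linear test, as in Azize and Basu [2025].

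**Proposition 2.** *Consider (1) with $q\le1/2$ and any $\sigma>0$.*

*(a) For every $S$, let $P_S$ be the output law. Then $\frac1n\sum_i\mathrm{KL}(P_S\|P_{S\setminus i})\ge d_{\rm eff}/(5\tau n)$.*

*(b) In the i.i.d. game, if $g$ has finite second moments, the $\chi^2$ divergence of the member view from the non-member view is at least $(d_{\rm eff}(\mathcal D)-1)/(2\tau n)$.*

*Proof.* Note that $\tau\ge1$.

(a) Let $\ell=h_i(S)/\tau$. The statistic $\langle\Sigma_S^{-1}a_i,Y\rangle$ has variance at most $\ell$ under both laws $P=P_S$ and $Q=P_{S\setminus i}$, and its two means differ by $\ell$. Let $f$ be this statistic centered at the midpoint of the means. By Cauchy–Schwarz,

$$\ell^2\le\int(\sqrt{dP}-\sqrt{dQ})^2\cdot2(\mathbb E_Pf^2+\mathbb E_Qf^2)\le \mathrm{KL}(P\|Q)\,(4\ell+\ell^2).$$

So $\mathrm{KL}(P\|Q)\ge h_i(S)/(5\tau)$. Now average over $i$.

(b) Let $g$ have mean $m$ and covariance $C$. Then $V=\operatorname{Cov}Y=\bar\Sigma+nC\preceq2\bar\Sigma$. Put $\ell=\operatorname{tr}(V^{-1}C)$. The statistic $(g(z)-m)^\top V^{-1}(Y-nm)$ has mean $\ell$ for a member. For a non-member it has mean 0 and variance $\ell$. Cauchy–Schwarz gives $\chi^2\ge\ell$. Finally,

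$$2\tau n\ell\ge\tau n\operatorname{tr}(\bar\Sigma^{-1}C)=d_{\rm eff}(\mathcal D)-\tau n\|m\|^2_{\bar\Sigma^{-1}}\ge d_{\rm eff}(\mathcal D)-1.\qquad\square$$

**Remark 3.** Two obstacles keep (1) from meeting this benchmark for every record. First, some records have leverage near 1. Second, Bernoulli weights are discrete. If $n$ records have value 1 and the target has value $1/2$, all leverages are $O(1/n)$. Yet for small $\sigma$ the target is exposed whenever it is sampled. We address the first obstacle with a filter and the second with Gaussian weights.

## 4 Membership inference bounds for composition of reweighted mechanisms

Both proofs compare Gaussians with different covariances. The following lemma is proved in Appendix A.

**Lemma 4.** *Let $0\prec\Sigma\preceq\Sigma'$ and $\log\det\Sigma'-\log\det\Sigma\le\eta$. If $\alpha>1$ and $\alpha\eta\le1/4$, the divergence $D_\alpha$ between $\mathcal N(b,\Sigma)$ and $\mathcal N(b',\Sigma')$, in either order, is at most*
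$$\alpha\bigl(\|b'-b\|^2_{\Sigma'^{-1}}+\eta^2\bigr).$$

### 4.1 Weights drawn at every step

**Notation.** Let $F(K)=\log\det(\Sigma_K/\sigma^2)$. For $s\ge0$, let $K_s$ be the largest maximizer of

$$f_s(K)=s|K|-F(K)$$

over $K\subseteq S$. Lemma 6 shows that it exists. The *share* of record $i$ is $x_i=\inf\{s\ge0:i\in K_s\}$.

**Algorithm 1** (parameters $\sigma,\tau,\lambda>0$)

1. Compute the shares for the current query, and set $c_i=e^{-x_i/\lambda}$.
2. Draw independent weights $w_i\sim\mathcal N(c_i,\tau c_i)$.
3. Release $Y=\sum_iw_ia_i+\sigma Z$.

The output has law $\mathcal N(b(c),\Sigma(c))$.

**Theorem 5** (Composition with fresh weights). *Suppose that all queries satisfy $\|g(z)\|\le R$. Put*

$$B=\max\Bigl\{2,\log\frac{\tau R^2}{\lambda\sigma^2}\Bigr\},\qquad\eta=2B^2\lambda,\qquad\rho=\frac{16\lambda}{\tau}+\eta^2,$$

*and assume $\eta<1/4$.*

*(a) For all neighbors and all $1<\alpha\le1/(4\eta)$, the transcripts of $T$ adaptive calls to Algorithm 1 satisfy $D_\alpha\le\alpha T\rho$. In particular, $\mathbf{Adv}\le\sqrt{T\rho/2}$.*

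*(b) In each call, on every dataset, $\operatorname{Cov}Y\preceq\Sigma_S$ and the discarded weight satisfies $\sum_i(1-c_i)\le\Gamma/\lambda$. For every vector $v$,*

$$\Bigl\langle v,\ \mathbb EY-\sum_ia_i\Bigr\rangle^2\le\frac\Gamma\lambda\sum_i\langle v,a_i\rangle^2 .$$

Below, primes denote quantities computed on $S'=S\cup\{z\}$. Part (d) of the next lemma controls cascades.

**Lemma 6.**

*(a) The set $K_s$ exists, grows with $s$, and satisfies $K_s\subseteq K'_s$.*

*(b) Every $i\in K_s$ has $h_i(K_s)\le s$.*

*(c) $\sum_ix_i=\Gamma$.*

*(d) Let $J(s)=|K'_s\setminus K_s|$. Every nonincreasing $\varphi\ge0$ satisfies $\int_0^\infty J\varphi\le\int_0^\infty\varphi$.*

*Proof.* For $i\notin K$, the increment $F(K\cup i)-F(K)=\log(1+\tau\|a_i\|^2_{\Sigma_K^{-1}})$ is nonnegative and does not increase with $K$. So $F$ is monotone and submodular.

(a) Let $K$ maximize $f_s$ on a ground set, and let $K^*$ maximize $f_{s^*}$ on the same or a larger ground set, where $s^*\ge s$. Then

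$$f_{s^*}(K\cup K^*)-f_{s^*}(K^*)\ge f_{s^*}(K)-f_{s^*}(K\cap K^*)\ge f_s(K)-f_s(K\cap K^*)\ge0 .$$

So $K\cup K^*$ also maximizes $f_{s^*}$. All three claims follow.

(b) Removing $i$ does not increase $f_s$. Hence

$$h_i(K_s)\le-\log(1-h_i(K_s))=F(K_s)-F(K_s\setminus i)\le s.$$

(c) The function $\Phi(s)=\max_Kf_s(K)$ is piecewise linear, vanishes at 0, and has slope $|K_s|$ away from its breakpoints. Therefore

$$\Phi(s)=\int_0^s|K_u|\,du=\sum_i(s-x_i)_+.$$

For large $s$ we have $K_s=S$, so $\Phi(s)=s|S|-\Gamma$. Comparing the two expressions proves (c).

(d) Monotonicity of $F$ gives $f_s(K)\le f_s(K\setminus z)+s$. Thus enlarging the ground set from $S$ to $S'$ raises $\Phi(s)$ by at most $s$. By (a) and the integral formula, $\int_0^sJ\le s$ for every $s$. A nonincreasing $\varphi\ge0$ is, almost everywhere, a nonnegative mixture of indicators of intervals $[0,s]$. This proves (d). $\square$

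*Proof of Theorem 5.* For part (b), the covariance bound holds because $c_i\le1$. Lemma 6(c) gives

$$\sum_i(1-c_i)^2\le\sum_i(1-c_i)\le\sum_i x_i/\lambda=\Gamma/\lambda,$$

and Cauchy–Schwarz gives the bound on the bias.

For part (a), fix one query and set $c_z=0$. Lemma 6(a) gives $c\le c'$. Join these vectors by the path

$$c_i(s)=\max\bigl\{c_i,\ \min\{c'_i,e^{-s/\lambda}\}\bigr\},\qquad s\ge0,$$

which decreases from $c(0)=c'$ to $c(\infty)=c$.

For all but finitely many $s$, the moving coordinates are exactly those in $K'_s\setminus K_s$. Each equals $e^{-s/\lambda}$ and moves at speed $e^{-s/\lambda}/\lambda$. Every $j\in K'_s$ has $c_j(s)\ge e^{-s/\lambda}$, so $\Sigma(c(s))\succeq e^{-s/\lambda}\Sigma_{K'_s}$. Also $\Sigma(c(s))\succeq\sigma^2I$. By Lemma 6(b), each moving coordinate therefore satisfies

$$e^{-s/\lambda}\,\tau\|a_i\|^2_{\Sigma(c(s))^{-1}}\le\min\Bigl\{s,\ e^{-s/\lambda}\frac{\tau R^2}{\sigma^2}\Bigr\}.\tag{3}$$

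*Covariances.* Let $\varphi(s)=B\lambda$ for $s\le B\lambda$, and $\varphi(s)=\lambda e^{B-s/\lambda}$ for $s>B\lambda$. This function is nonincreasing and dominates the right side of (3). Since $\partial_{c_i}\log\det\Sigma(c)=\tau\|a_i\|^2_{\Sigma(c)^{-1}}$, Lemma 6(d) gives

$$\log\det\Sigma(c')-\log\det\Sigma(c)\le\frac1\lambda\int_0^\infty J\varphi\le(B^2+1)\lambda\le\eta .$$

*Means.* Use $\Sigma(c')\succeq\Sigma(c(s))$, then (3), then $\sqrt u\le e^{u/4}$, and finally Lemma 6(d):

$$\|b(c')-b(c)\|_{\Sigma(c')^{-1}}\le\frac1\lambda\int_0^\infty J(s)\,e^{-s/(2\lambda)}\sqrt{\frac s\tau}\,ds\le\sqrt{\frac\lambda\tau}\cdot\frac1\lambda\int_0^\infty J(s)\,e^{-s/(4\lambda)}ds\le4\sqrt{\frac\lambda\tau}.$$

Lemma 4 now gives $D_\alpha\le\alpha\rho$ for one call, and composition gives $\alpha T\rho$. Letting $\alpha\downarrow1$ yields $\mathrm{KL}\le T\rho$, and Pinsker's inequality bounds the advantage. $\square$

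We now compare this guarantee with Proposition 2.

**Corollary 7** (Worst case against average case). *Let $q\le1/2$, $\tau=(1-q)/q$ and $\gamma\in(0,1)$, and let all queries have norm at most $R$. Fix public numbers $n$ and $\bar\Gamma>0$, set $\lambda=\bar\Gamma/(\gamma n)$, and assume $qn\ge4B^4\bar\Gamma/\gamma$. Then, on all neighbors, one call has $\mathrm{KL}\le17\bar\Gamma/(\gamma\tau n)$, and $T$ adaptive calls have*

$$\mathbf{Adv}\le\sqrt{\frac{17\,qT\,\bar\Gamma}{\gamma n}}.$$

*Consider any dataset of size $n$ and any query with $\Gamma\le\bar\Gamma$. The discarded weight is at most $\gamma n$. If also $\bar\Gamma\le2\Gamma$, the worst-case KL cost of the call is at most*

$$\frac{170}{\gamma}\Bigl(1+\log\bigl(1+\tau nR^2/\sigma^2\bigr)\Bigr)$$

*times the average KL leakage of the unmodified mechanism (1) on that dataset and query.*

*Proof.* The assumption says that $4B^4\lambda\le q\le1/\tau$. Hence $\eta^2\le\lambda/\tau$, $\eta\le1/16$ and $\rho\le17\lambda/\tau$. Apply Theorem 5 with $1/\tau\le2q$, and then Proposition 2(a) and (2). $\square$

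There is a similar one-step comparison with the i.i.d. game. Take $\bar\Gamma=\log\det(\bar\Sigma/\sigma^2)$ and keep the batch size assumption. By concavity, the expected discarded weight is at most $\gamma n$. Since $\rho\le17/128$, the worst-case $\chi^2$ divergence is at most $e^{2\rho}-1\le51\bar\Gamma/(\gamma\tau n)$. When $d_{\rm eff}(\mathcal D)\ge2$, this is within $O(\log/\gamma)$ of the lower bound in Proposition 2(b).

**Remark 8.** Algorithm 1 reads the whole dataset, but it can also be applied to a Poisson batch of rate $q$. Given the rest of the batch, the two output laws are $P$ and $(1-q)P+qP'$. Their $\chi^2$ divergence is $q^2\chi^2(P'\|P)$. If $\eta\le1/8$, convexity and the chain rule for KL give $\mathbf{Adv}\le q\sqrt{T(e^{2\rho}-1)/2}$.

### 4.2 Weights drawn once

Theorem 5 charges for every step, because fresh noise can be averaged away. In the i.i.d. game the dataset is drawn only once, and repeating a query does not remove that randomness. We now obtain a worst-case counterpart of this effect.

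**Notation.** Queries in this subsection are scalar and may be unbounded. A vector query is asked one coordinate at a time. The *reweighted run* draws independent $w_i\sim\mathcal N(1,\tau)$ once, and answers each query by

$$y_t=\sum_iw_ig_t(z_i)+\sigma Z_t .$$

The *history* of record $i$ is $a_i^t=(g_1(z_i),\dots,g_t(z_i))$. Define $b^t(c)$, $\Sigma^t(c)$ and $h_i^t(K)$ from these vectors as in Section 3.2.

Fix a multiple $L\ge32$ of 8, and put $k=L/8$. A set $K$ is *$x$-good at time $t$* if $x\tau a_i^t(a_i^t)^\top\preceq\Sigma_K^t$ for all $i\in K$. Equivalently, all its leverages are at most $1/x$. The *depth* $\mathrm{dep}_i^t$ is the largest integer $x\le3L$ such that $i$ lies in an $x$-good subset of $S$. The *score* is

$$\mathrm{sc}^t=\min_{j\in\{0,1,2,\dots\}}\bigl(j+|\{i:\mathrm{dep}^t_i<3L-j\}|\bigr).$$

**Algorithm 2** (on receiving the query $g_t$)

1. Pass $\mathrm{sc}^t$ to AboveThreshold with threshold $k/2$. If it reports $t$, halt.
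2. Let $c_i^t$ be $(\mathrm{dep}_i^t-L)/L$, truncated to $[0,1]$.
3. Draw $y_t$ from the law of the last coordinate of $\mathcal N(b^t(c^t),\Sigma^t(c^t))$, given that its other coordinates are $y_1,\dots,y_{t-1}$.

**Theorem 9** (Composition with weights drawn once). *There is an absolute constant $C_0$ with the following property. Let $\sigma,\tau>0$ and $\epsilon,\delta\in(0,1/2]$, and suppose that*

$$L\ge C_0\Bigl(\frac{\log(1/\delta)}{\tau\epsilon^2}+\Bigl(\tau+\frac1\epsilon\Bigr)\log\frac{NT}{\delta}\Bigr).$$

*(a) Algorithm 2 is $(\epsilon,\delta)$-DP for $T$ adaptive queries on datasets of at most $N$ records. In particular, $\mathbf{Adv}\le\epsilon+\delta$.*

*(b) For every dataset and adversary, it can be coupled with the reweighted run so that, with probability at least $1-\delta$, their answers agree at every step before the first $t$ with $\max_ih_i^t(S)>1/(3L)$.*

The weights $c^t$ change during the interaction, so each answer is conditioned on a past that was generated under other weights. The proof, in Appendix B, controls this mismatch. It then bounds the privacy cost of each step by increments of leverage, which telescope. It relies on the following facts.

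**Lemma 10.** *Unions of $x$-good sets are $x$-good, and depths do not increase with $t$. Adding a record raises every other depth by 0 or 1, and changes the score by at most 1.*

*Proof.* Enlarging $K$ increases $\Sigma^t_K$, which gives the first claim. Passing to principal submatrices gives the second.

Adding $z$ cannot lower a depth. If $K\ni z$ is $x$-good with $x\ge1$, then $\Sigma^t_{K\setminus z}\succeq(1-1/x)\Sigma^t_K$, so $K\setminus z$ is $(x-1)$-good. Hence depths rise by at most 1.

For the score, the same $j$ shows that adding $z$ raises it by at most 1. Replacing $j$ by $j+1$ shows the same for removing $z$. $\square$

**Remark 11.** The leverages $h_i^t(S)$ sum to at most the rank of the queries on the dataset, whatever $t$ and $\sigma$ are. Also $h_i^t(S)\le\tau\|a_i^t\|^2/\sigma^2$. So, up to a logarithmic factor and for $\tau\le1$, Algorithm 2 runs at least as long as ordinary Gaussian composition with advantage $\epsilon$ allows.

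For $\tau\le1$ its threshold is optimal up to the factor $\log(NT/\delta)$. Take $n$ or $n+1$ identical records, the query $g=1$, and $\sigma\to0$. All leverages are at most $1/n$, while the two reweighted runs are at total variation distance $\Omega(\min\{1,(\tau n)^{-1/2}\})$. Thus, for small $\epsilon$ and $\delta\le\epsilon$, no $(\epsilon,\delta)$-DP mechanism satisfies part (b) with a threshold larger than $O(\tau\epsilon^2)$.

### 4.3 Computation and an application

We count exact operations on real numbers, including logarithms, exponentials and the drawing of noise. The shares in Algorithm 1 form the lexicographically optimal base of $F$. They can be found with $O(n)$ submodular minimizations [Fujishige, 1980], each using polynomially many evaluations of $F$ [Schrijver, 2000].

In Algorithm 2, the largest $x$-good set is found by repeatedly deleting a record whose current leverage exceeds $1/x$. No member of an $x$-good set is ever deleted, because its leverage in a superset is no larger. The remaining work is linear algebra, so the running time is polynomial in $n$, $T$ and $L$.

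Because Algorithm 1 tolerates any number of outliers, it applies to heavy-tailed data. The next result is proved in Appendix C.

**Corollary 12.** *Let $\mathcal D$ be a distribution on $\mathbb R^d$ with unknown mean $m$ and unknown covariance $C\succeq I$, and suppose $\mathbb E\|z\|^2\le R_0^2$ for a known $R_0$. For $\beta,\epsilon,\delta\in(0,1/2]$, a polynomial-time $(\epsilon,\delta)$-DP estimator achieves $\|\hat m-m\|_{C^{-1}}\le\beta$ with probability $0.9$ from*

$$n=\tilde O\Bigl(\frac{d\log(1/\delta)}{\beta^2\epsilon}\Bigr)$$

*samples. The $\tilde O$ hides factors polylogarithmic in $R_0$, $d$, $1/\beta$, $1/\epsilon$ and $\log(1/\delta)$.*

## 5 Conclusion

The bound of Mahloujifar et al. is optimal for sampled Gaussian mechanisms in the strongest game. We showed that different weights allow much smaller bounds in that same game when the gradients have low effective dimension. With fresh weights, large enough batches and an estimate of the log-determinant, the worst-case cost of a step is within $O(\log/\gamma)$ of what the unmodified step leaks on average. With weights drawn once, the cost is governed by leverage over the whole history.

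These results concern modified mechanisms and give no new upper bound for DP-SGD itself. Algorithm 1 is biased, and Algorithm 2 may halt. We have not optimized constants, analyzed finite precision or run experiments. We leave open whether one mechanism can both tolerate arbitrarily many outliers and pay only for the effective dimension of the whole history.

## A Proof of Lemma 4

Change coordinates so that $\Sigma'=I$ and $\Sigma=\operatorname{diag}(e^{-t_j})$, where $t_j\ge0$ and $\sum_jt_j\le\eta$. The divergence adds over coordinates. A Gaussian integral gives

$$D_\alpha\bigl(\mathcal N(0,v)\,\|\,\mathcal N(\Delta,e^tv)\bigr)=\frac{\alpha\Delta^2}{2v(1+\alpha(e^t-1))}+\psi(t),\qquad\psi(t)=\frac{\alpha t-\log(1+\alpha(e^t-1))}{2(\alpha-1)}.$$

The two orders correspond to $(v,t)=(e^{-t_j},t_j)$ and $(v,t)=(1,-t_j)$. In both cases $v(1+\alpha(e^t-1))\ge3/4$, so the first term is at most $\alpha\Delta^2$.

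Next, $\psi(0)=\psi'(0)=0$, and

$$\psi''(t)=\frac{\alpha e^t}{2(1+\alpha(e^t-1))^2}\le\alpha\qquad\text{when }\alpha|t|\le1/4 .$$

Hence $\psi(t)\le\alpha t^2$. Sum over $j$ and use $\sum_jt_j^2\le\eta^2$. $\square$

## B Proof of Theorem 9

All the Laplace variables have absolute value at most $k/8$, except with probability $(T+1)e^{-\epsilon L/512}\le\delta/3$. On this event, the algorithm never halts at score 0 and never answers at a score of $3k/4$ or more.

**Part (b).** Queries are functions of earlier answers. So the density of the first $t$ answers of the reweighted run, at a point $y$, is the density of $\mathcal N(b^t(\mathbf 1),\Sigma^t(\mathbf 1))$ at $y$, computed with the queries that $y$ determines. Its conditional law for $y_t$ is therefore the law in step 3 with $c^t=\mathbf 1$. While all leverages are at most $1/(3L)$, the score is 0 and $c^t=\mathbf 1$. This gives the coupling.

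**Part (a).** Fix $S$ and $S'=S\cup\{z\}$. Until Step 5, consider the process with the halting test omitted. A prefix $y_{<t}$ determines weights $c^t$ for $S$, with $c_z^t=0$, and weights $c'^t$ for $S'$.

Call step $t$ *regular* if the score of $S$ is at most $k$. Regularity is determined by $y_{<t}$, and the regular steps form an initial segment. Put

$$O^t=\{i\in S:c_i^t<1\},\qquad K^t=\{i\in S':c_i'^t>0\},\qquad\Delta^t=c'^t-c^t .$$

By Lemma 10, both weight sequences are nonincreasing in $t$, the sets $O^t$ grow, and the sets $K^t$ shrink. Each $K^t$ is $L$-good at time $t$.

At a regular step, the minimizing $j$ in the score is at most $k\le L$, so $|O^t|\le k$. The vector $\Delta^t$ is nonnegative and supported on $K^t\cap(O^t\cup\{z\})$. Its entries are at most $1/L$ on $O^t$ and at most 1 at $z$. Thus $\|\Delta^t\|_1\le2$.

*Step 1: identities.* For any weight vector $c$, define

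$$\ell^t_{ij}(c)=\tau(a_i^t)^\top\Sigma^t(c)^{-1}a_j^t,\qquad u_i^t(c)=1+\tau(a_i^t)^\top\Sigma^t(c)^{-1}\bigl(y_{\le t}-b^t(c)\bigr),$$

with $\ell^0=0$ and $u^0=1$. Regress the new query on the earlier ones, and let $r_i$ be the residuals:

$$\omega=\tau\,\Sigma^{t-1}(c)^{-1}\sum_ic_ig_t(z_i)a_i^{t-1},\qquad r_i=g_t(z_i)-\langle\omega,a_i^{t-1}\rangle .$$

The conditional law in step 3 of the algorithm is $\mathcal N(\mu_t(c),v_t(c))$, where

$$\mu_t=\sum_ic_ig_t(z_i)+\langle\omega,y_{<t}-b^{t-1}(c)\rangle,\qquad v_t=\sigma^2(1+\|\omega\|^2)+\tau\sum_ic_ir_i^2 .$$

Put $p_i^t(c)=\tau r_i^2/v_t$. Block inversion of $\Sigma^t(c)$ gives

$$\ell^t_{ii}=\ell^{t-1}_{ii}+p_i^t,\qquad u_i^t=u_i^{t-1}+\tau r_i(y_t-\mu_t)/v_t.\tag{4}$$

The vector $\omega$ minimizes the expression for $v_t$, and $\partial_{c_j}\omega=\tau r_j\Sigma^{t-1}(c)^{-1}a_j^{t-1}$. Differentiation therefore gives

$$\partial_{c_j}\log v_t=p_j^t,\qquad\partial_{c_j}\mu_t=r_ju_j^{t-1},\qquad\partial_{c_j}u_i^t=-\ell^t_{ij}u_j^t.\tag{5}$$

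Every weight vector used below is a convex combination of weight vectors from regular steps. It therefore equals 1 outside at most $k+1$ indices. Since $K^t$ is $L$-good,

$$\Sigma^t(c)\succeq\Bigl(1-\frac{k+1}L\Bigr)\Sigma^t_{K^t}\succeq\tfrac12\Sigma^t_{K^t}.$$

Consequently,

$$|\ell^t_{ij}(c)|\le2/L\qquad\text{for }i,j\in K^t.\tag{6}$$

*Step 2: variances.* For $\theta\in[0,1]$, the vectors $c^{t,\theta}=c^t+\theta\Delta^t$ are nonincreasing in $t$. Lowering weights raises $\ell_{ii}$, so (4) gives

$$p_i^t(c^{t,\theta})\le\ell^t_{ii}(c^{t,\theta})-\ell^{t-1}_{ii}(c^{t-1,\theta}).$$

Telescoping and using (6), we obtain for each $i$ and $\theta$

$$\sum_{t\text{ regular},\ i\in K^t}p_i^t(c^{t,\theta})\le2/L.\tag{7}$$

Let $\eta_t=\log\bigl(v_t(c'^t)/v_t(c^t)\bigr)$. By (5),

$$\eta_t=\int_0^1\sum_i\Delta_i^t\,p_i^t(c^{t,\theta})\,d\theta\ \ge0.$$

Over all regular steps, only $z$ and at most $k$ other records contribute, the latter with $\Delta_i^t\le1/L$. So (7) yields

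$$\sum_{t\text{ regular}}\eta_t\le\Bigl(1+\frac kL\Bigr)\frac2L\le\frac4L.\tag{8}$$

*Step 3: bounding $u$.* Suppose the process runs on one of the two datasets, and let $\hat c^t$ be its weights. Let $M_i^t$ be the sum of $u_i^s(\hat c^s)-u_i^{s-1}(\hat c^s)$ over regular $s\le t$ with $i\in K^s$.

By (4), this is a martingale with conditionally Gaussian increments of variance $\tau p_i^s(\hat c^s)$. By (7), these variances sum to at most $2\tau/L$. The exponential maximal inequality and a union bound give

$$\Pr\bigl[\max_{i,t}|M_i^t|>1\bigr]\le2Ne^{-L/(4\tau)}\le\delta/3.\tag{9}$$

Call step $t$ *safe* if it is regular and $|M_i^s|\le1$ for all $i$ and all $s<t$. We claim that, at a safe step,

$$|u_i^{t-1}(c^{t,\theta})|\le4\qquad\text{for }i\in K^t,\ \theta\in[0,1].\tag{10}$$

This is clear for $t=1$. For $t>1$, start from $u^0=1$ and do the following for $s=1,\dots,t-1$: advance time from $s-1$ to $s$ at weights $\hat c^s$, and then move the weights linearly to $\hat c^{s+1}$. Finally, at time $t-1$, move them to $c^{t,\theta}$.

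The weights travel an $\ell_1$ distance of at most $(k+1)+2$. At time $s$, only coordinates in $K^s$ move. Let $U<\infty$ be the maximum of $|u_j^s|$ along this path, over $j\in K^s$. For each such $j$, the time advances up to $s$ contribute $M_j^s$. By (5) and (6), the weight changes contribute at most $2(k+3)U/L$. Therefore

$$U\le2+\frac{2(k+3)}LU\le2+\frac U2,$$

which proves (10).

*Step 4: means.* At a safe step, use (5), (10) and $v_t(c^{t,\theta})\le v_t(c'^t)$, followed by Cauchy–Schwarz:

$$\frac{\bigl(\mu_t(c'^t)-\mu_t(c^t)\bigr)^2}{v_t(c'^t)}\le\frac{16}\tau\Bigl(\int_0^1\sum_i\Delta_i^t\sqrt{p_i^t(c^{t,\theta})}\,d\theta\Bigr)^2\le\frac{32\eta_t}\tau .$$

Set $\alpha=1+4\log(3/\delta)/\epsilon$. For large $C_0$ we have $\alpha\le L/16$, so $\alpha\eta_t\le1/4$ by (8). Lemma 4 bounds the conditional Rényi divergence of a safe step by $\alpha\rho_t$, where $\rho_t=32\eta_t/\tau+\eta_t^2$. By (8), for large $C_0$,

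$$\alpha\sum_{t\text{ safe}}\rho_t\le\alpha\Bigl(\frac{128}{\tau L}+\frac{16}{L^2}\Bigr)\le\frac\epsilon4 .$$

*Step 5: conclusion.* Let $\Lambda_t$ be the log-likelihood ratio of the first $t$ answers, for the dataset in use against its neighbor. Both $\rho_t$ and the safety of step $t$ are determined by $y_{<t}$. Hence

$$\exp\Bigl((\alpha-1)\Bigl(\Lambda_t-\alpha\sum_{s\le t}\rho_s\Bigr)\Bigr),$$

stopped before the first unsafe step, is a nonnegative supermartingale. By Ville's inequality, except with probability $\delta/3$, every safe step has

$$\Lambda_t\le\frac\epsilon4+\frac{\log(3/\delta)}{\alpha-1}=\frac\epsilon2.$$

Now restore the halting test. When the Laplace variables are small, the score of $S$ at every answered step is at most $3k/4+1\le k$, whichever dataset is in use. Together with (9), this shows that all answered steps are safe, except with probability $2\delta/3$.

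The density of the full output is the density of the answers, multiplied by the probability of the AboveThreshold outcome for the scores that those answers determine. By Lemma 10, the second factor differs between the datasets by a factor of at most $e^{\epsilon/2}$. So the full likelihood ratio is at most $e^\epsilon$, except with probability $\delta$. This holds for either dataset in use, which proves $(\epsilon,\delta)$-DP. The advantage is then at most $1-e^{-\epsilon}+\delta\le\epsilon+\delta$. $\square$

## C Proof of Corollary 12

Run Algorithm 1 once on $g(z)=(1,z)$, clipped to norm $R=20R_0\sqrt n$. Take $\sigma=1/R_0$ and $\tau=1/\epsilon$. Write the output as $(Y_0,Y_1)$, and return $\hat m=Y_1/Y_0$.

*Privacy.* Put $\alpha=1+2\log(1/\delta)/\epsilon$. Choose $\lambda$ so that $\eta\le1/(64\alpha)$, which is possible with $1/\lambda=\tilde O(\log(1/\delta)/\epsilon)$. Then $\alpha\rho\le\epsilon/2$, and Theorem 5 gives $(\epsilon,\delta)$-DP.

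*Accuracy.* We always have $\Gamma\le(d+1)\log(1+\tau nR^2/\sigma^2)$. At the stated sample size, the discarded weight is therefore at most $\gamma n$, where $\gamma$ is a sufficiently small constant multiple of $\beta^2$.

With probability at least $0.98$, no record is clipped and $Y_0\ge n/2$, by the Markov and Chebyshev inequalities. On this event, with $\zeta_i=C^{-1/2}(z_i-m)$,

$$Y_0\,C^{-1/2}(\hat m-m)=\sum_i\zeta_i+\sum_i(w_i-c_i)\zeta_i-\sum_i(1-c_i)\zeta_i+\sigma C^{-1/2}(Z_1-mZ_0).$$

The expected norms of the first, second and fourth terms are at most $\sqrt{nd}$, $\sqrt{\tau nd}$ and $\sqrt d+1$.

For the third term, let $s=\gamma^{-1/2}$. Every unit vector $v$ satisfies

$$\sum_i(1-c_i)\langle v,\zeta_i\rangle\le\gamma ns+\sum_i(\langle v,\zeta_i\rangle-s)_+ .$$

Each summand on the right has mean at most $1/(4s)$. By symmetrization and contraction [Ledoux and Talagrand, 1991], the supremum over $v$ of the centered sum has expectation at most $2\sqrt{nd}$. So the third term has expected norm $O(n\sqrt\gamma+\sqrt{nd})$.

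Markov's inequality now gives $\|\hat m-m\|_{C^{-1}}=O(\sqrt\gamma+\sqrt{\tau d/n})\le\beta$ with probability at least $0.9$. $\square$
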